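\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\medskip\noindent{\bf #1:}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

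\title{Necessary and Sufficient Loading Conditions for Identifiability in Integrated Factor Analysis of Multi-View Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated factor models split the variation in multi-view data into a joint part and individual parts, and the split can be interpreted only if it is unique. Li and Jung (2017) proved uniqueness for their covariate-driven model when every view carries all joint factors, has linearly independent joint and individual loadings, and has more variables than factors. Their guarantee depends only on the loading spaces and holds for all factor covariances. We determine exactly which loading spaces give such a guarantee, for any number of views, any dimensions and any bounds on the ranks of a competing model. When the noise can be separated from the signal, by low rank or with the help of covariates, the answer is an explicit dimension inequality of Hall type. It can hold when all three earlier requirements fail in every view. With unknown ranks, the inequality can be tested in polynomial time, and under it all ranks and components can be recovered from the signal covariance in polynomial time. With known ranks, the exact condition is weaker, and testing it is coNP-hard. We also compute the largest amount by which an equivalent model can lower the joint rank. A special case is a converse to the Anderson--Rubin row deletion theorem.
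\end{abstract}

\section{Introduction}

Many biomedical studies record several groups of variables, or views, on the same subjects. Gene expression in several tissues is a typical example. Integrated factor analysis explains such data by joint factors, which act across views, and individual factors, which act within one view \citep{lock}. Conclusions about what is shared and what is specific presuppose that the distribution of the data determines this division.

The supervised integrated factor analysis (SIFA) model of \citet{lijung} also lets the factors depend on covariates. Their Proposition 2.1 shows that the model is identifiable, and that its joint rank is minimal, under three requirements on each view. The view must carry every joint factor, its joint and individual loadings must be linearly independent, and it must have more variables than factors. A pathway active in two tissues out of three violates the first requirement. A gene module that responds to both a systemic and a local signal violates the second, and a short clinical panel may violate the third.

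In this paper, we replace these requirements by necessary and sufficient ones. Like the originals, our conditions involve the loadings only through their column spaces and guarantee identifiability for every value of the factor covariances. They are the weakest conditions with this property: whenever one fails, we construct two different models with the same distribution. Theorem~\ref{thm:main} gives explicit criteria for unknown and for known ranks, under a noise condition that becomes weaker as the covariates become more informative. Theorem~\ref{thm:exchange} gives an exact criterion with no side condition at all. Theorem~\ref{thm:alg} makes the unknown-rank criterion algorithmic, and Theorem~\ref{thm:rank} sharpens the minimality of the joint rank to a formula.

Identifiability in multi-view models has received much attention since 2017. \citet{slide} allow partially shared factors and prove uniqueness when the nonzero loadings of each view are linearly independent. \citet{cuixu} characterize the identifiable combinations of block designs and orthogonality constraints, again assuming that the loading matrix of each block has full column rank. Both papers treat the scores as parameters. \citet{fang} characterize the bifactor case, which has one joint factor and one individual factor per view. The closest work is \citet{stanton}, who allow rank-deficient views. For known ranks, their Proposition 1 gives a sufficient condition for separating the joint and individual covariances. Our known-rank condition is the exact version of that proposition, and Section~\ref{sec:ex} shows that it is strictly weaker. They also prove identifiability for generic loadings with variable-specific noise, in the tradition of \citet{bekker}. Generic results are complementary to ours: they cover almost all loadings, but do not decide a given configuration with zeros or collinearities.

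Several ideas used here come from other problems. \citet{saunderson} asked for which column spaces minimum trace factor analysis succeeds for every covariance, and we put the same question to identifiability itself. Our inequalities have the form of the finiteness conditions for Brascamp--Lieb constants \citep{bcct}. We test them by the block matrix reduction of \citet{ggow} and the algorithm of \citet{iqs}. The recovery procedure is a subspace analogue of the bipartite doubling of \citet{nt} for vertex packing.

Section~\ref{sec:frame} describes the model and states the results. Section~\ref{sec:ex} compares the conditions on examples, and Section~\ref{sec:disc} discusses their scope. The proofs are in the supplementary material that follows the references.

\section{Integrated Factor Analysis Framework}\label{sec:frame}

We begin with the model and the identifiability criteria, and then turn to computation and to the choice of ranks.

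\subsection{Model}

There are $K\ge2$ views with $p_1,\dots,p_K$ variables, and $p=\sum_kp_k$. Given covariates $X$, the SIFA model for the $n\times p_k$ data matrix of view $k$ is
\[
Y_k=\{f_0(X)+F_0\}V_{0,k}^T+\{f_k(X)+F_k\}V_k^T+E_k .
\]
The joint loading matrix $V_0=(V_{0,1}^T,\dots,V_{0,K}^T)^T$ has $r_0$ orthonormal columns, and $V_k$ has $r_k$ orthonormal columns. We write $r=r_0+r_1+\dots+r_K$. For $k=0,\dots,K$, the rows of $F_k$ are $N(0,\Sigma_k)$, with $\Sigma_k$ diagonal, positive and nonincreasing along the diagonal. The entries of $E_k$ are $N(0,\sigma_k^2)$ with $\sigma_k^2>0$. All these rows and entries are independent. The functions $f_k$ act row by row, and their coordinates belong to a fixed nonzero vector space of functions, which may be parametric or nonparametric. A parameter set $\theta$ lists all of these quantities, including the ranks, which may be zero. Unless a range is given, $k$ runs from $1$ to $K$.

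We identify $\real^{p_k}$ with the coordinate subspace $\cE_k\subseteq\real^p$ of view $k$, padding vectors and matrices with zeros. Let $\pi_k$ be the projection onto $\cE_k$, and put $\pi_S=\sum_{k\in S}\pi_k$. For $k=0,\dots,K$, define the covariance and mean components
\[
\Gamma_k=V_k\Sigma_kV_k^T,\qquad \mu_k(x)=V_kf_k(x).
\]
An observation with covariate value $x$ is normal with mean and covariance
\[
\mu(x)=\sum_{k=0}^K\mu_k(x),\qquad
\Sigma_\star=\Gamma+\blkdiag(\sigma_1^2I,\dots,\sigma_K^2I),\quad\text{where }\Gamma=\sum_{k=0}^K\Gamma_k .
\]
Two parameter sets $\theta$ and $\wh\theta$ are \emph{equivalent} if they have the same $\mu$ and $\Sigma_\star$. They \emph{coincide} if all their components $\Gamma_k$, $\mu_k$ and $\sigma_k^2$ agree. \citet{lijung} require each $\Sigma_k$ to have distinct diagonal entries, and then coinciding means being equal up to column signs. We allow ties, and point out where this matters.

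The \emph{loading spaces} are $\cV_0=\col(V_0)\subseteq\real^p$ and $\cV_k=\col(V_k)\subseteq\cE_k$. Put
\[
\cV_\star=\cV_1\oplus\dots\oplus\cV_K,\qquad \cM=\cV_0+\cV_\star=\col(\Gamma),
\]
and let $\cH\subseteq\cM$ be the span of the values of $\mu$. We write $\Pi_\cV$ for the orthogonal projection onto $\cV$, and $\Gamma^+$ for the Moore--Penrose inverse.

\subsection{Identifiability}

The conditions A1 and A2 of \citet{lijung} together say that, for every $k$, the matrix $(V_{0,k},V_k)$ has full column rank and $r_0+r_k<p_k$. To weaken them, we measure how much each view reveals about a subspace $\cW\subseteq\cV_0$. Let
\[
d_k(\cW)=\dim\pi_k\cW,\qquad e_k(\cW)=\dim(\pi_k\cW+\cV_k)-r_k .
\]
Thus $d_k$ counts the directions of $\cW$ that appear in view $k$, and $e_k$ counts those that remain after the individual loadings are projected out. Define
\[
\alpha(\cW)=\sum_kd_k(\cW)-2\dim\cW,\qquad \beta(\cW)=\sum_ke_k(\cW)-\dim\cW .
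\]
The following conditions correspond to unknown and to known ranks, respectively.
\begin{itemize}
\item[C1.] Every nonzero subspace $\cW\subseteq\cV_0$ has $\beta(\cW)\ge0$, and if $\beta(\cW)=0$ then $\alpha(\cW)>0$.
\item[C2.] Every nonzero subspace $\cW\subseteq\cV_0$ has $\beta(\cW)\ge0$, and if $\beta(\cW)=0$ then some $k$ has $d_k(\cW)>2e_k(\cW)$ or $e_k(\cW)>r_k$.
\end{itemize}
When $\beta=0$ we have $\alpha=\sum_k(d_k-2e_k)$, so C1 implies C2.

A third condition separates the noise from the signal. Call view $k$ \emph{saturated} if $\rank(V_{0,k},V_k)=p_k$.
\begin{itemize}
\item[C0.] Every set $S$ of views that contains a saturated view has $\dim\pi_S(\cH^\perp)<2\dim\pi_S(\cM^\perp)$.
\end{itemize}
Condition C0 holds automatically if no view is saturated, and in particular if $r_0+r_k<p_k$ for all $k$. It becomes weaker as $\cH$ grows. If $\cH=\cM$, it asks only that $\cM$ contain none of the spaces $\cE_k$.

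\begin{thm}\label{thm:main}
Fix loading spaces $\cV_0,\dots,\cV_K$, mean components with values in these spaces, and noise variances, and assume C0. Let $\Theta_0$ consist of all parameter sets with these data, so that each of $\Gamma_0,\dots,\Gamma_K$ ranges over the positive semidefinite matrices with the prescribed column space.
\begin{itemize}
\item[(a)] C1 holds if and only if each $\theta\in\Theta_0$ coincides with every equivalent $\wh\theta$ that has $\wh r\le r$ and $\wh r_0\le r_0$.
\item[(b)] C2 holds if and only if each $\theta\in\Theta_0$ coincides with every equivalent $\wh\theta$ that has $\wh r_k=r_k$ for $k=0,\dots,K$.
\end{itemize}
When C1 or C2 fails, the counterexample can be chosen without ties in any $\Sigma_k$ or $\wh\Sigma_k$. Moreover, two equivalent parameter sets that both satisfy C0 and C1 coincide.
\end{thm}

In (a) and (b), nothing is assumed about $\wh\theta$ beyond its ranks. Under A1 and A2 no view is saturated and $\beta(\cW)=(K-1)\dim\cW$. The last sentence of the theorem therefore contains the uniqueness assertion of Proposition 2.1 of \citet{lijung}.

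Without C0, an equivalent model with few factors may have different noise variances. The next result accounts for this possibility as well. An \emph{exchange} consists of signs $s_k\in\{-1,0,1\}$ and subspaces $\cP_k\subseteq\cR_k\subseteq\cE_k$ such that, with $\cP=\bigoplus_k\cP_k$ and $\cR=\bigoplus_k\cR_k$,
\begin{equation}\label{eq:exchange}
\cR\subseteq\cV_0+\cP,\qquad \cP_k\subseteq\cV_k\ \text{ if }s_k\ge0,\qquad \cV_k+\cR_k=\cE_k\ \text{ if }s_k=1 .
\end{equation}
It is \emph{trivial} if $\cR=0$ and all signs are zero. Its rank vector $\rho=(\rho_0,\dots,\rho_K)$ is given by
\[
\rho_0=r_0-\dim(\cV_0\cap\cR)+\dim\cP,\qquad
\rho_k=\begin{cases}
p_k-\dim\cP_k,&s_k=-1,\\
\dim(\cV_k+\cR_k)-\dim\cP_k,&s_k=0,\\
\dim(\cV_k+\cR_k^\perp)-r_k,&s_k=1,
\end{cases}
\]
where $\cR_k^\perp$ is taken within $\cE_k$. Informally, the joint covariance changes along $\cR$ and gains variance along $\cP$, while $s_k$ is the direction in which $\sigma_k^2$ moves.

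\begin{thm}\label{thm:exchange}
Fix arbitrary loading spaces $\cV_0,\dots,\cV_K$.
\begin{itemize}
\item[(a)] If $\theta$ has these loading spaces and $\wh\theta$ is equivalent to $\theta$, there is an exchange with
\begin{equation}\label{eq:attach}
\cR=\col(\wh\Gamma_0-\Gamma_0),\qquad s_k=\operatorname{sign}(\wh\sigma_k^2-\sigma_k^2),
\end{equation}
and $\rho_k\le\wh r_k$ for $k=0,\dots,K$.
\item[(b)] For every exchange there is such a pair $\theta,\wh\theta$ that satisfies \eqref{eq:attach} and has $\wh r_k=\rho_k$ for $k=0,\dots,K$.
\item[(c)] Let $\cD$ be a set of rank vectors that contains $(r_0,\dots,r_K)$ and is closed under decreasing coordinates. Each $\theta$ with these loading spaces coincides with every equivalent $\wh\theta$ whose rank vector lies in $\cD$ if and only if $\cV_0\cap\cV_\star=0$ and no nontrivial exchange has $\rho\in\cD$.
\end{itemize}
\end{thm}

{\em Remark: Part (c) concerns all covariate functions at once, including the zero function. This is why $\cH$ appears in C0 but not in the definition of an exchange.}

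\subsection{Algorithm}

Condition C1 ranges over infinitely many subspaces, but it reduces to a tractable optimization problem. For a linear space $\cB$ of matrices and a subspace $\cZ$, let $\cB\cZ=\sum_{B\in\cB}B\cZ$. The algorithm of \citet{iqs} maximizes $\dim\cZ-\dim\cB\cZ$ in polynomial time. It also lets us recover the decomposition from the signal covariance $\Gamma$, with no rank supplied in advance.
\begin{enumerate}
\item Compute $\cN_k=\col(\Gamma)\cap\cE_k$ and $\cN=\bigoplus_k\cN_k$.
\item Let $\cB$ be spanned by the maps $\Pi_{\cN_k}\Gamma^+\Pi_{\cN_l}$ on $\cN$, for $k\ne l$. Find a subspace $\cZ\subseteq\cN$ that maximizes $\dim\cZ-\dim\cB\cZ$.
\item With $Z_k$ a basis matrix of $\pi_k\cZ$, return $\Gamma_k=Z_k(Z_k^T\Gamma^+Z_k)^{-1}Z_k^T$ and $\Gamma_0=\Gamma-\sum_k\Gamma_k$.
\end{enumerate}
If no view is saturated, $\Gamma$ is read off from $\Sigma_\star$, because $\sigma_k^2$ is the least eigenvalue of the $k$th diagonal block.

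\begin{thm}\label{thm:alg}
In the following complexity statements, the input matrices are rational and $K$ is part of the input.
\begin{itemize}
\item[(a)] Given bases of the loading spaces, one can decide C1 and compute $\min_{\cW\subseteq\cV_0}\alpha(\cW)$ in deterministic polynomial time.
\item[(b)] Under C1, the unique maximizer in Step 2 is $\cV_\star$. Steps 1--3 return the true covariance components in deterministic polynomial time, and $\mu_k=\Gamma_k\Gamma^+\mu$ for $k=0,\dots,K$.
\item[(c)] Deciding C2 is coNP-hard, even when no view is saturated.
\end{itemize}
\end{thm}

\subsection{Rank Selection}

Theorem~\ref{thm:main}(a) justifies a two-stage rule at the population level. Among equivalent models, first minimize the total number of factors and then the number of joint factors. Under C0 and C1 the true model is the only solution.

One may instead minimize the joint rank alone, leaving the individual ranks unrestricted. \citet{lijung} showed that this also returns $r_0$ under A1 and A2. The general answer depends only on $\cV_0$.

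\begin{thm}\label{thm:rank}
Fix arbitrary loading spaces. Over all pairs in which $\theta$ has these loading spaces and $\wh\theta$ is equivalent to $\theta$,
\[
\min\wh r_0=r_0+\min_{\cW\subseteq\cV_0}\alpha(\cW).
\]
Hence $r_0$ is always minimal if and only if $\sum_k\dim\pi_k\cW\ge2\dim\cW$ for all $\cW\subseteq\cV_0$. This inequality is strict for all nonzero $\cW$ if and only if $\wh r_0\le r_0$ implies $\wh\Gamma_0=\Gamma_0$ in every such pair.
\end{thm}

Under A1 and A2 we have $\alpha(\cW)=(K-2)\dim\cW\ge0$, which gives the minimality assertion of \citet{lijung}.

{\em Remark: If all $p_k=1$ and $r_1=\dots=r_K=0$, the model is classical factor analysis. \citet{ar} proved that $\Gamma_0$ is identified if, after any row of $V_0$ is deleted, the remaining rows contain two disjoint bases of $\real^{r_0}$. By the theorem of \citet{edmonds}, a finite family of vectors contains two disjoint bases exactly when every subspace of codimension $j$ omits at least $2j$ of them. Row deletion thus says that each nonzero $\cW$ involves at least $2\dim\cW+1$ coordinates, that is, $\alpha(\cW)>0$. By Theorem~\ref{thm:rank}, row deletion is therefore also necessary, at every rank, for identifiability under all factor covariances.}

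\section{Examples}\label{sec:ex}

\noindent{\bf Example 1 (factors visible in two views).}
Suppose each nonzero $w\in\cV_0$ has $\pi_kw\notin\cV_k$ for at least two values of $k$. For $\cW\ne0$, the natural map
\begin{equation}\label{eq:natural}
\cW\longrightarrow\bigoplus_k(\pi_k\cW+\cV_k)/\cV_k
\end{equation}
is then injective, and its image contains no nonzero element of a single summand. It is not onto, so $\beta(\cW)>0$ and C1 holds. This covers partially shared factors, placed in $V_0$, under the independence condition of \citet{slide}.

For $K=2$ we always have $\alpha\le0$. Applying C1 to lines shows that it is then equivalent to full column rank of both matrices $(V_{0,k},V_k)$. So for two views with unknown ranks, this part of A1 and A2 cannot be weakened. The situation changes with three views.

\medskip
\noindent{\bf Example 2 (overlapping joint and individual loadings).}
We first describe a general construction. Take Euclidean spaces $\cX_k$ and $\cV_k$, and linear maps $\phi_k:\prod_l\cX_l\to\cV_k$ such that $\phi_k(x)$ does not depend on $x_k$. Let $\cE_k=\cX_k\times\cV_k\times\real$, and embed $\prod_l\cX_l$ as $\cV_0$ by giving $x$ the block $(x_k,\phi_k(x),0)$ in view $k$. No view is saturated.

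If $\cW_k$ is the projection of $\cW$ on $\cX_k$, then $e_k(\cW)=\dim\cW_k$. Thus $\beta(\cW)\ge0$, with equality exactly when $\cW=\prod_k\cW_k$. For such a product,
\begin{equation}\label{eq:product}
d_k(\cW)=\dim\cW_k+\dim\phi_k(\cW).
\end{equation}
Condition C1 becomes a strict Hall inequality: $\sum_k\dim\phi_k(\cW)>\dim\cW$ for every nonzero product $\cW$.

Now let $K=3$ and $m\ge2$. Let $\cX_k$ and $\cV_k$ be the spaces of polynomials in $z$ of degree less than $m$ and at most $m$, respectively. Put $\phi_k(x)=x_{k-1}+zx_{k+1}$, with indices modulo 3. Then
\[
\dim(\cW_{k-1}+z\cW_{k+1})\ge\dim\cW_{k-1}.
\]
The inequality is strict when $\cW_{k+1}$ contains a polynomial of the largest degree found in $\cW_1\cup\cW_2\cup\cW_3$. Summing over $k$ proves C1, so the model and its ranks are identified for all factor covariances.

Here $r_0=3m$, $r_k=m+1$ and $p_k=2m+2$. In every view,
\[
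\rank V_{0,k}=2m+1<r_0,\qquad \cV_k\subseteq\col(V_{0,k}),\qquad r_0+r_k>p_k,
\]
so all three requirements of \citet{lijung} fail. Proposition 1 of \citet{stanton} requires, among other things, that the loading matrix left after deleting some view and its individual factors have full column rank. Whichever view is deleted, that matrix has $5m+2$ columns and only $4m+2$ nonzero rows.

\medskip
\noindent{\bf Example 3 (identification through covariates).}
Let $\cV_k$ be the hyperplane of $\cE_k$ with unit normal $w_k$, and let $\cV_0=\{\sum_kc_kw_k:\sum_kc_k=0\}$. There are $r=p-1$ factors, and all views are saturated. Example 1 gives C1.

Suppose the $p-1$ coordinates of $f_0,\dots,f_K$ are linearly independent, as distinct powers of one continuous covariate are. Then $\cH=\cM=(\sum_kw_k)^\perp$, so C0 holds and the model is identified.

If $\mu=0$, the conclusion fails. Take $s_1=-1$, $s_2=1$, $\cP_1=\cR_1=\real w_1$ and $\cR_2=\real w_2$, with all other signs and subspaces zero. This is a nontrivial exchange with $\rho_k\le r_k$ for $k=0,\dots,K$, and the pair constructed for Theorem~\ref{thm:exchange}(b) has zero mean.

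\section{Discussion}\label{sec:disc}

We have characterized the loading spaces for which the SIFA model is identifiable at every value of the factor covariances. Necessity should be read in this uniform sense. When a criterion fails, some covariances are unidentifiable, but others may still be identifiable. The counterexamples for Theorem~\ref{thm:main} lie in the original parameter space of \citet{lijung}, whereas those for Theorems~\ref{thm:exchange} and~\ref{thm:rank} may have tied factor variances.

Three questions remain open. First, our noise is isotropic within views, as in SIFA, and we have no exact criterion for variable-specific noise. Second, C0 is only a sufficient condition, and it would be useful to extend Theorem~\ref{thm:exchange} to a prescribed nonzero mean function. Third, the recovery procedure takes an exact population covariance as input, and a version for sample covariances would need a perturbation analysis.

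\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Identifiability}

After some preliminaries we prove Theorem~\ref{thm:exchange}, and then use it to prove Theorem~\ref{thm:main}.

\subsection{Preliminaries}\label{sec:prelim}

If $0\ne w\in\cV_0\cap\cV_\star$, no parameter set with these loading spaces is identifiable. Indeed, for a nonzero admissible function $g$, adding $gw$ to $\mu_0$ and subtracting $g\pi_kw$ from each $\mu_k$ gives a different, equivalent parameter set with the same covariance components. In this case $\beta(\real w)=-1$. If instead $\cV_0\cap\cV_\star=0$, the map \eqref{eq:natural} is injective. Hence
\begin{equation}\label{eq:direct}
\cV_0\cap\cV_\star=0\quad\Longleftrightarrow\quad\beta(\cW)\ge0\text{ for all }\cW\subseteq\cV_0 .
\end{equation}
When these equivalent conditions hold, $\dim\cM=r$, and $\mu$ together with the loading spaces determines all mean components.

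For a positive definite matrix $C$ and a subspace $\cP$ with basis matrix $P$, let
\[
C[\cP]=P(P^TC^{-1}P)^{-1}P^T
\]
be the shorted operator \citep{shorted}. The matrix $C^{-1/2}C[\cP]C^{-1/2}$ is the orthogonal projection onto $C^{-1/2}\cP$. Consequently $C[\cP]$ and $C-C[\cP]$ are positive semidefinite, with complementary column spaces $\cP$ and $C\cP^\perp$.

Let $n_-(D)$ denote the number of negative eigenvalues of a symmetric matrix $D$.

\begin{lem}\label{lem:inertia}
Let $\cV$ be a subspace and $D$ a symmetric matrix with column space $\cR$. Suppose that $G^0+D\succeq0$ for some $G^0\succeq0$ with $\col(G^0)\subseteq\cV$. Then
\[
\min\{\rank(G+D):G\succeq0,\ \col(G)=\cV,\ G+D\succeq0\}=\dim(\cV+\cR)-n_-(D).
\]
\end{lem}

\begin{proof}
Restrict all matrices to $\cV+\cR=\cV\oplus\cV'$, where $\cV'\perp\cV$, and write them in the corresponding block form. For $w\in\cV'$ we have $Dw=(G^0+D)w$, so $w^TDw\ge0$. Equality forces $Dw=0$, hence $w\perp\cV+\cR$ and $w=0$. Thus $D_{22}\succ0$, and the Schur complement $S=D_{11}-D_{12}D_{22}^{-1}D_{21}$ has $n_-(S)=n_-(D)$.

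Let $G$ be positive definite on $\cV$. Then $G+D\succeq0$ if and only if $G+S\succeq0$, and these two matrices have the same nullity. The form $S$ is negative definite on $\ker(G+S)$, so this nullity is at most $n_-(S)$. The choice $G=(S^2)^{1/2}+\Pi_{\ker S}$ on $\cV$ attains the bound and has $G+S\succeq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exchange}}

\begin{proof}
Put $D=\wh\Gamma_0-\Gamma_0$ and $t_k=\wh\sigma_k^2-\sigma_k^2$. Two parameter sets have the same $\Sigma_\star$ exactly when
\begin{equation}\label{eq:D}
D=\blkdiag(D_1,\dots,D_K),\qquad D_k=\Gamma_k-\wh\Gamma_k-t_kI .
\end{equation}

\step{From Equivalent Models to an Exchange}
Write $D_k=G_k-\wh G_k$, where
\[
G_k=\Gamma_k+\max(-t_k,0)I,\qquad \wh G_k=\wh\Gamma_k+\max(t_k,0)I .
\]
Two positive semidefinite matrices can be diagonalized by one congruence. So there are linearly independent $u_i\in\cE_k$ and numbers $a_i,\wh a_i\ge0$ with $G_k=\sum_ia_iu_iu_i^T$ and $\wh G_k=\sum_i\wh a_iu_iu_i^T$. Define
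\[
\cR_k=\operatorname{span}\{u_i:a_i\ne\wh a_i\},\qquad \cP_k=\operatorname{span}\{u_i:a_i>\wh a_i\},\qquad s_k=\operatorname{sign}t_k .
\]
Then \eqref{eq:attach} holds, and $D_k$ has exactly $\dim\cP_k$ positive eigenvalues.

We check \eqref{eq:exchange}. Collecting the positive and the negative terms gives $D=D'-D''$, where $D',D''\succeq0$ and $\col(D')=\cP$. Since $D''\preceq\Gamma_0+D'$, we get $\cR=\cP+\col(D'')\subseteq\cV_0+\cP$. If $t_k\ge0$, then $\cP_k\subseteq\col(G_k)=\cV_k$. If $t_k>0$, then $\wh G_k=\Gamma_k-D_k$ is nonsingular, so $\cV_k+\cR_k=\cE_k$.

It remains to bound the ranks. Lemma~\ref{lem:inertia} gives
\[
\wh r_0\ge\dim(\cV_0+\cR)-(\dim\cR-\dim\cP)=\rho_0 .
\]
If $t_k\le0$, the lemma applied to $\wh\Gamma_k=G_k-D_k$ gives $\wh r_k\ge\dim(\col(G_k)+\cR_k)-\dim\cP_k=\rho_k$. If $t_k>0$, every $w\in\cR_k^\perp$ satisfies $t_kw=\Gamma_kw-\wh\Gamma_kw$. Hence $\cV_k+\cR_k^\perp\subseteq\cV_k+\col(\wh\Gamma_k)$, and again $\wh r_k\ge\rho_k$. This proves (a).

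\step{From an Exchange to Equivalent Models}
Let $\cQ_k$ be the orthogonal complement of $\cP_k$ in $\cR_k$. For small $\eps>0$ we construct $t_k\ge-1$ of sign $s_k$ and matrices $\Gamma_k,\wh\Gamma_k\succeq0$ such that $D_k=\Gamma_k-\wh\Gamma_k-t_kI$ satisfies the following.
\begin{itemize}
\item[(i)] $\col(\Gamma_k)=\cV_k$ and $\rank\wh\Gamma_k=\rho_k$.
\item[(ii)] $\col(D_k)\subseteq\cR_k$, and the quadratic form $D_k$ is positive definite on $\cP_k$ and negative definite on $\cQ_k$.
\item[(iii)] As $\eps\to0$, $D_k$ tends to a positive semidefinite matrix with column space $\cP_k$.
\end{itemize}

\emph{Case $s_k=0$.} Take $t_k=0$ and $D_k=\Pi_{\cP_k}-\eps\Pi_{\cQ_k}$. Since $\cP_k\subseteq\cV_k$, Lemma~\ref{lem:inertia} applies to $-D_k$ with $G^0=\Pi_{\cP_k}$. It supplies $\Gamma_k$ such that $\wh\Gamma_k=\Gamma_k-D_k$ is positive semidefinite and (i) holds.

\emph{Case $s_k=-1$.} Take $t_k=-1$, $\Gamma_k=\Pi_{\cV_k}$ and $\wh\Gamma_k=C-C[\cP_k]$, where $C=\Gamma_k+I+\eps\Pi_{\cQ_k}$. Then $\rank\wh\Gamma_k=p_k-\dim\cP_k$ and $D_k=C[\cP_k]-\eps\Pi_{\cQ_k}$, so (i)--(iii) hold.

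\emph{Case $s_k=1$.} Put $\cK=\cR_k^\perp$. By \eqref{eq:exchange}, $\cK\cap\cV_k^\perp=0$. Let $O$ be an orthonormal basis matrix for the orthogonal complement of $\cK\cap\cV_k$ in $\cK$. It has $\rho_k$ columns, and $O^T\Pi_{\cV_k}O\succ0$. Choose $c$ so large that $Z=(c\Pi_{\cV_k}-I)O$ satisfies $O^TZ\succ0$, and set
\[
L=Z(O^TZ)^{-1}Z^T,\qquad C=I+L .
\]
Then $L\succeq0$ has rank $\rho_k$, and $CO=c\Pi_{\cV_k}O$. For $w\in\cK\cap\cV_k$ we have $Z^Tw=(c-1)O^Tw=0$, so $Cw=w$. It follows that $C\cK\subseteq\cV_k$. Since $\cE_k=C\cK\oplus\cR_k$, this gives $\cV_k=C\cK\oplus(\cR_k\cap\cV_k)$. Hence (i) holds for
\[
t_k=\eps,\qquad \wh\Gamma_k=\eps L,\qquad \Gamma_k=\eps(C-C[\cR_k])+\Pi_{\cP_k}+\eps^2\Pi_{\cR_k\cap\cV_k}.
\]
Here $D_k=\Pi_{\cP_k}-\eps C[\cR_k]+\eps^2\Pi_{\cR_k\cap\cV_k}$, which satisfies (iii), and also (ii) for small $\eps$.

Now let $D=\blkdiag(D_1,\dots,D_K)$. By (ii), $\col(D)=\cR$ and $n_-(D)=\dim\cR-\dim\cP$. The matrix $\Pi_{\cV_0}+D$ has column space contained in $\cV_0+\cP$, and by (iii) it tends to a matrix that is positive definite on this space. It is therefore positive semidefinite for small $\eps$. Lemma~\ref{lem:inertia} supplies $\Gamma_0\succeq0$ with column space $\cV_0$ such that $\wh\Gamma_0=\Gamma_0+D\succeq0$ has rank $\rho_0$. Take $\sigma_k^2=2$, $\wh\sigma_k^2=2+t_k$ and zero mean components. Spectral decompositions of the covariance components give two parameter sets, which are equivalent by \eqref{eq:D}. This proves (b).

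\step{The Criterion}
Necessity in (c) follows from (b) and Section~\ref{sec:prelim}. For sufficiency, the exchange given by (a) has $\rho\in\cD$ and is therefore trivial. By \eqref{eq:attach} and \eqref{eq:D}, all covariance components and noise variances agree. The mean components then agree because $\cV_0\cap\cV_\star=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We start with sufficiency. Assume C1 in case (a) and C2 in case (b). By \eqref{eq:direct}, $\cV_0\cap\cV_\star=0$ and $\dim\cM=r$. Let $\wh\theta$ be equivalent to $\theta$ with $\wh r\le r$, so that $\wh\cM=\col(\wh\Gamma)$ has dimension at most $r$.

\step{Equal Variance}
Put $T=\Gamma-\wh\Gamma=\blkdiag(t_1I,\dots,t_KI)$, and suppose that $S=\{k:t_k\ne0\}$ is nonempty. Let $\cE_S=\col(T)$. The value of $w^TTw$ depends only on $\pi_Sw$. For $w\in\cM^\perp$ it equals $-w^T\wh\Gamma w\le0$, and equality forces $Tw=0$, that is, $\pi_Sw=0$. So $T$ is negative definite on $\pi_S(\cM^\perp)$. In the same way, it is positive definite on $\pi_S(\wh\cM^\perp)$.

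Suppose first that $S$ contains no saturated view. Each $\cE_k$ with $k\in S$ then contains a nonzero vector of $\cM^\perp$, so $t_k<0$. Hence $\wh\cM=\cM+\cE_S$ strictly contains $\cM$, which is impossible.

Suppose next that $S$ contains a saturated view. Since $\wh\cM+\cE_S=\cM+\cE_S$,
\[
\dim\pi_S(\wh\cM^\perp)=\dim(\wh\cM+\cE_S)-\dim\wh\cM\ge\dim(\cM+\cE_S)-\dim\cM=\dim\pi_S(\cM^\perp).
\]
The spaces $\pi_S(\cM^\perp)$ and $\pi_S(\wh\cM^\perp)$ meet only in zero, because $T$ has opposite signs on them. Both lie in $\pi_S(\cH^\perp)$, because $\cH\subseteq\cM\cap\wh\cM$. This contradicts C0.

Therefore all $t_k$ vanish. In particular $\wh\Gamma=\Gamma$, and so $\wh r=r$.

\step{Equal Components}
Take the exchange from Theorem~\ref{thm:exchange}(a). Its signs are zero, so $\cP\subseteq\cV_\star$. Put $\cW=\cV_0\cap\cR$, and abbreviate $d_k=d_k(\cW)$ and $e_k=e_k(\cW)$. From $\cP\subseteq\cR\subseteq\cV_0+\cP$ we get $\cR=\cW\oplus\cP$. It follows that $\cR_k=\pi_k\cW+\cP_k$ and $\cR\cap\cV_\star=\cP$. Thus $\pi_k\cW\cap\cV_k\subseteq\cP_k\subseteq\cV_k$, which gives
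\begin{equation}\label{eq:sandwich}
d_k-e_k\le\dim\cP_k\le r_k .
\end{equation}
The ranks of the exchange are
\begin{equation}\label{eq:ranks}
\rho_0=r_0-\dim\cW+\dim\cP,\qquad \rho_k=r_k+e_k-\dim\cP_k .
\end{equation}
Their sum is $r+\beta(\cW)$, and it is at most $\wh r=r$. Hence $\beta(\cW)=0$ and $\wh r_k=\rho_k$ for $k=0,\dots,K$.

In case (a), \eqref{eq:sandwich} and \eqref{eq:ranks} give
\[
0\ge\wh r_0-r_0\ge\sum_k(d_k-e_k)-\dim\cW=\alpha(\cW),
\]
so $\cW=0$ by C1. In case (b), \eqref{eq:ranks} gives $\dim\cP_k=e_k$. Then \eqref{eq:sandwich} gives $d_k\le2e_k$ and $e_k\le r_k$ for every $k$, so $\cW=0$ by C2.

In both cases $\rho_0\le r_0$ now forces $\cP=0$, and hence $\cR=0$. The covariance components agree by \eqref{eq:attach} and \eqref{eq:D}. The mean components agree because $\cV_0\cap\cV_\star=0$. This proves sufficiency.

For the last sentence of the theorem, label the two parameter sets so that $\wh r\le r$. The first step shows that $\wh r=r$. We may then relabel them so that $\wh r_0\le r_0$ and apply (a).

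\step{Construction of Counterexamples}
Suppose that C1 fails in case (a), or that C2 fails in case (b). If $\cV_0\cap\cV_\star\ne0$, Section~\ref{sec:prelim} gives a counterexample for every $\theta\in\Theta_0$. Otherwise there is a nonzero $\cW\subseteq\cV_0$ with $\beta(\cW)=0$ that violates the condition. We choose subspaces $\cP_k$ with $\pi_k\cW\cap\cV_k\subseteq\cP_k\subseteq\cV_k$ as follows.
\begin{itemize}
\item In case (a) we have $\alpha(\cW)\le0$. Take $\cP_k=\pi_k\cW\cap\cV_k$.
\item In case (b) we have $d_k-e_k\le e_k\le r_k$ for all $k$. Take $\cP_k$ of dimension $e_k$.
\end{itemize}
The numbers in \eqref{eq:ranks} sum to $r$. In case (a), $\rho_0=r_0+\alpha(\cW)\le r_0$, and in case (b), $\rho=(r_0,\dots,r_K)$. It remains to realize these ranks with the prescribed means and noise variances, and without ties.

Put $\cR_k=\pi_k\cW+\cP_k$. Then $\cR_k\cap\cV_k=\cP_k$ and $\dim\cR_k=\dim\cP_k+e_k$. As $\beta(\cW)=0$, a dimension count gives $\cR=\cW\oplus\cP$, and therefore $\cV_0\cap\cR=\cW$.

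Choose basis matrices $P_k$ of $\cP_k$, $(P_k,Q_k)$ of $\cR_k$, and $(P_k,U_k)$ of $\cV_k$. Let $P=(P_1,\dots,P_K)$ and $Q=(Q_1,\dots,Q_K)$. Projecting $Q$ onto $\cW$ along $\cP$ gives $Q=W+PH$, where $W$ is a basis matrix of $\cW$. Extend $W$ to a basis matrix $(W,U_0)$ of $\cV_0$.

Let $\Lambda_0,\dots,\Lambda_K$, $A=\blkdiag(A_k)$ and $B=\blkdiag(B_k)$ be diagonal matrices of sizes matching $U_0,\dots,U_K$, $P$ and $Q$. Take all their diagonal entries to be distinct positive powers of $\eps$, with the largest exponents in $B$. For small $\eps$, the matrix
\[
\Phi=(B^{-1}-H^TA^{-1}H)^{-1}
\]
satisfies $B\preceq\Phi\preceq2B$. Put $G=W\Phi W^T+PAP^T$, and define
\begin{align*}
\Gamma_0&=U_0\Lambda_0U_0^T+W\Phi W^T,& \Gamma_k&=U_k\Lambda_kU_k^T+P_kA_kP_k^T,\\
\wh\Gamma_0&=U_0\Lambda_0U_0^T+G-QBQ^T,& \wh\Gamma_k&=U_k\Lambda_kU_k^T+Q_kB_kQ_k^T .
\end{align*}
The two families have the same sum, and the first has the prescribed loading spaces. The matrix $G$ is positive definite on $\cR$, and
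\[
Q^TG^+Q=\Phi^{-1}+H^TA^{-1}H=B^{-1}.
\]
So $QBQ^T$ is the shorted operator $G[\col(Q)]$ within $\cR$, and $G-QBQ^T$ is positive semidefinite of rank $\dim\cP$. The second family is therefore positive semidefinite with the ranks \eqref{eq:ranks}. It differs from the first, since $\wh\Gamma_0-\Gamma_0=PAP^T-QBQ^T\ne0$.

The column spaces of the second family sum to $\cM$, and their dimensions sum to $r$, so the sum is direct. Decomposing $\mu$ along it defines admissible mean components $\wh\mu_k$. With the noise variances unchanged, we obtain equivalent $\theta\in\Theta_0$ and $\wh\theta$ that do not coincide.

\step{Absence of Ties}
For a fixed matrix $J$ of full column rank and any $\Delta\succ0$, the ordered nonzero eigenvalues of $J\Delta J^T$ are within constant factors of those of $\Delta$, by the Courant--Fischer theorem. Together with $B\preceq\Phi\preceq2B$, this shows that the nonzero eigenvalues of each of $\Gamma_0$, $\Gamma_k$ and $\wh\Gamma_k$ have distinct orders in $\eps$. The same is true of $U_0\Lambda_0U_0^T+PAP^T$. This last matrix has the same rank as $\wh\Gamma_0$ and differs from it by $O(\|B\|)$, which is of smaller order than its least nonzero eigenvalue. By Weyl's inequality, the nonzero eigenvalues of $\wh\Gamma_0$ have distinct orders too. There are thus no ties for small $\eps$.
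\end{proof}

\section{Algorithm Details}

We use Theorem 1.5 of \citet{iqs} in the following form. Given rational matrices spanning a space $\cB$ of square matrices, a deterministic polynomial-time algorithm finds a rational subspace $\cZ$ that maximizes $\dim\cZ-\dim\cB\cZ$. If the maximum is $\delta$, it also finds an integer $d\ge1$ and a matrix of nullity $d\delta$ in $\mathbb{Q}^{d\times d}\otimes\cB$.

That matrix maps $\real^d\otimes\cZ'$ into $\real^d\otimes\cB\cZ'$ for every real subspace $\cZ'$, so $\delta$ is also the maximum over real subspaces. Rectangular matrices can be made square by adding zero rows, which leaves the maximum unchanged, or zero columns, each of which raises it by one.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We treat the three parts in order.

\step{Testing C1}
Let $L_1,\dots,L_m$ be rational matrices with $r_0$ columns, repetitions allowed, and let $c$ be a positive integer. Let $\cB$ consist of the $m\times c$ block matrices in which every block of row $j$ is an arbitrary multiple of $L_j$. For $\cZ\subseteq(\real^{r_0})^c$, let $\cW$ be the sum of its $c$ coordinate projections. Then $\cZ\subseteq\cW^c$ and $\cB\cZ=\bigoplus_jL_j\cW$. Hence
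\[
\max_\cZ(\dim\cZ-\dim\cB\cZ)=\max_\cW\Big(c\dim\cW-\sum_j\dim L_j\cW\Big),
\]
and the right side is computable in time polynomial in $m$, $c$ and the input size.

In a rational basis of $\cV_0$, both $d_k(\cW)$ and $e_k(\cW)$ have the form $\dim L\cW$, with $L$ representing $\pi_k$ and $(I-\Pi_{\cV_k})\pi_k$, respectively. This computes $\min\alpha$. Next, since $|\alpha|\le Kr_0$, Condition C1 says that the integer $\gamma(\cW)=(Kr_0+1)\beta(\cW)+\alpha(\cW)$ is positive for all nonzero $\cW$. Equivalently, $r_0\gamma(\cW)-\dim\cW\ge0$ for all $\cW$. This is an inequality of the above form with $m$ and $c$ polynomial in $K$ and $r_0$, which proves (a).

\step{Recovering the Components}
Assume C1. Write $\Gamma_k=J_kJ_k^T$ with $J_k$ of full column rank, for $k=0,\dots,K$. By \eqref{eq:direct}, $J=(J_0,\dots,J_K)$ has full column rank, so $J^T\Gamma^+J=I$. The loading spaces are thus mutually orthogonal for the inner product $\langle u,v\rangle=u^T\Gamma^+v$ on $\cM$. Let $\omega:\cM\to\cV_0$ be the projection along $\cV_\star$, and put $r_\star=\dim\cV_\star$.

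Consider subspaces $\cU_k,\cU_k'\subseteq\cN_k$ with $\langle\cU_k',\cU_l\rangle=0$ whenever $k\ne l$. Put $\cU=\bigoplus_k\cU_k$ and $\cW=\omega\cU$, and define $\cU'$ and $\cW'$ in the same way. We claim that $\beta(\cW)=\beta(\cW')=0$ and
\begin{equation}\label{eq:double}
\dim\cU+\dim\cU'\le2r_\star-\alpha(\cW)-\alpha(\cW').
\end{equation}

Since $\cW+\cV_\star=\bigoplus_k(\cU_k+\cV_k)$, we have $e_k(\cW)=\dim\omega\cU_k$ and $\beta(\cW)=0$. For $u\in\cU_l$ with $l\ne k$, the equation $\pi_ku=0$ shows that the $\cV_k$-component of $u$ is $-\pi_k\omega u$. Therefore $\cT_k=\sum_{l\ne k}\pi_k\omega\cU_l$ lies in $\cV_k$, and $\langle\cU_k'\cap\cV_k,\cT_k\rangle=0$. Also $\pi_k\cW=\cT_k+\pi_k\omega\cU_k$, so $\dim\cT_k\ge d_k(\cW)-e_k(\cW)$. It follows that
\[
\dim\cU'-\dim\cW'=\sum_k\dim(\cU_k'\cap\cV_k)\le r_\star-\sum_k\dim\cT_k\le r_\star-\alpha(\cW)-\dim\cW .
\]
Adding the same inequality with $\cU$ and $\cU'$ interchanged proves the claim.

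Given $\cZ\subseteq\cN$, take $\cU_k=\pi_k\cZ$, and let $\cU_k'$ consist of all $v\in\cN_k$ with $\langle v,\cU_l\rangle=0$ for $l\ne k$. For the space $\cB$ of Step 2,
\[
\cB\cZ=\bigoplus_k\sum_{l\ne k}\Pi_{\cN_k}\Gamma^+\cU_l ,
\]
and $\cU'$ is the Euclidean orthogonal complement of this space in $\cN$. By \eqref{eq:double} and C1,
\[
\dim\cZ-\dim\cB\cZ\le\dim\cU+\dim\cU'-\dim\cN\le2r_\star-\dim\cN .
\]
The choice $\cZ=\cV_\star$ attains this bound, because then $\cU'\supseteq\cV_\star$. Conversely, equality forces $\cZ=\cU$ and, by C1, $\cW=\cW'=0$. Then $\cU$ and $\cU'$ lie in $\cV_\star$ and have total dimension $2r_\star$, so $\cZ=\cV_\star$.

The formula in Step 3 does not depend on the basis of $\cV_k$, and with $Z_k=J_k$ it gives $J_kJ_k^T$. Finally, $\Gamma_k\Gamma^+$ acts on $\cM$ as the projection onto $\cV_k$ along the other loading spaces, which gives $\mu_k$. Apart from the maximization, all steps are rational linear algebra. This proves (b).

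\step{Hardness of Testing C2}
We reduce from three-dimensional matching, which is NP-complete \citep{karp}. An instance consists of disjoint sets $I_1,I_2,I_3$ of equal size and a set of triples in $I_1\times I_2\times I_3$. The question is whether some of the triples partition $I_1\cup I_2\cup I_3$. We may assume that every element lies in a triple.

Use the construction of Example 2, with one view for each element and one further view $*$. Introduce a scalar coordinate $a_\tau$ for each triple $\tau$, a coordinate $b_u$ for each $u\in I_2\cup I_3$, and a coordinate $h$. Set
\[
\begin{array}{lll}
x_i=(a_\tau)_{\tau\ni i},&\phi_i(x)=h,&i\in I_1,\\
x_u=b_u,&\phi_u(x)=(a_\tau)_{\tau\ni u},&u\in I_2\cup I_3,\\
x_*=h,&\phi_*(x)=\sum_ub_u,
\end{array}
\]
and let $\cV_k$ be the range of $\phi_k$, so that $r_k\ge1$. By \eqref{eq:product}, C2 fails exactly when some nonzero product $\cW=\prod_k\cW_k$ has
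\begin{equation}\label{eq:hard}
\dim\phi_k(\cW)\le\dim\cW_k\le r_k\qquad\text{for every view }k .
\end{equation}

Given a perfect matching, let $\cW$ be the coordinate subspace on its triples, all the $b_u$, and $h$. Then $\dim\phi_k(\cW)=\dim\cW_k=1$ for all $k$, and \eqref{eq:hard} holds.

Conversely, assume \eqref{eq:hard}. A nonzero $\cW_i$ forces some $\cW_u$ to be nonzero. A nonzero $\cW_u$ forces $\cW_*\ne0$, and this forces $\cW_i\ne0$ for every $i\in I_1$. Since $\cW\ne0$, all the $\cW_i$ are therefore nonzero. For each $i$, choose a nonzero vector of $\cW_i$ and a triple in its support. If two chosen triples shared an element $u$, then $\phi_u(\cW)$ would contain two nonzero vectors with disjoint supports, whereas $\dim\cW_u\le1$. So the chosen triples form a perfect matching. This proves (c).
\end{proof}

\section{The Minimal Joint Rank}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
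Both bounds come from Theorem~\ref{thm:exchange}.

\step{Lower Bound}
Given equivalent $\theta$ and $\wh\theta$, take the exchange from Theorem~\ref{thm:exchange}(a) and put $\cW=\cV_0\cap\cR$. Then $\cR=\cW+\cP$ and $\pi_k\cW\subseteq\cR_k$, so $\dim\cP\ge\sum_kd_k(\cW)-\dim\cW$. Hence
\[
\wh r_0\ge r_0-\dim\cW+\dim\cP\ge r_0+\alpha(\cW).
\]
If $\alpha$ is positive on nonzero subspaces and $\wh r_0\le r_0$, these inequalities give first $\cW=0$ and then $\cP=0$. Thus $\cR=0$ and $\wh\Gamma_0=\Gamma_0$.

\step{Attainment}
Given $\cW\subseteq\cV_0$, put $\cR_k=\pi_k\cW$, so that $\cW\subseteq\cR$. Extend a basis of $\cW$ to a basis of $\cR$ by vectors from $\bigcup_k\cR_k$, and let $\cP_k$ be the span of the added vectors that lie in $\cR_k$. With all $s_k=-1$, this is an exchange. It has $\dim\cP=\sum_kd_k(\cW)-\dim\cW$, and so $\rho_0\le r_0+\alpha(\cW)$. Theorem~\ref{thm:exchange}(b) gives an equivalent pair with $\wh r_0=\rho_0$, which proves the formula for the minimum. If $\cW\ne0$ and $\alpha(\cW)\le0$, this pair has $\wh r_0\le r_0$ and $\col(\wh\Gamma_0-\Gamma_0)=\cR\ne0$. This proves the remaining implication.
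\end{proof}

\end{document}
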